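# The Implicit Delta Method Without the Implicit Function Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard error for an evaluation of a fitted model can be obtained by refitting once, with the evaluation added to the training objective, and recording how far the evaluation moves. Kallus and McInerney call this the implicit delta method. They prove its infinitesimal version consistent by the implicit function theorem, and its finite-difference version by a second-order expansion of the solution path, assuming third derivatives. We give one short proof of both results. Subtracting the first-order conditions of the two fits shows that the finite difference is *exactly* the delta-method formula, with the Hessian and one gradient averaged over the segment between the fits. No solution path is constructed or differentiated, and the third-derivative assumptions disappear. We also show that the refit must be understood locally, as it is in the original proof.

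## 1 Introduction

This note is about why one extra fit is enough to measure the sampling uncertainty in a function of a maximum likelihood estimator (MLE). Suppose a retailer fits a demand model and uses it to forecast profit. The classic delta method gives the variance of the forecast, at the cost of inverting a large information matrix. The implicit delta method (IDM) of Kallus and McInerney [7] instead adds $\lambda$ times the forecast to the log likelihood, refits, and divides the change in the forecast by $\lambda$.

The main result of [7] is that this quotient is consistent for the delta-method variance, both in the limit $\lambda\to0$ (their Theorem 1) and for any $\lambda=o(n)$ (their Theorem 2). Their argument constructs the refitted parameter as a function of $\lambda$. It differentiates this function once to obtain the first theorem, and again to compare the finite difference with the derivative.

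We treat the finite difference first. It involves only two points in parameter space, and the fundamental theorem of calculus evaluates it exactly. Both theorems then follow from the ordinary law of large numbers, under the hypotheses of the first alone. The whole proof is Appendix A.1.

## 2 Problem Set Up and the Implicit Delta Method

Let $Z_1,\dots,Z_n$ be iid copies of $Z$, with density $f(z;\theta_0)$ from a model indexed by $\theta\in\Theta\subseteq\mathbb R^d$. Write

$$L_n(\theta)=\sum_{i=1}^n\log f(Z_i;\theta),\qquad H_n(\theta)=-\tfrac1n\nabla^2L_n(\theta),\qquad I_0=-\mathbb E\,\nabla^2\log f(Z;\theta_0).$$

Let $\hat\theta_n$ maximize $L_n$ over $\Theta$. Given an evaluation $\psi:\Theta\to\mathbb R$, the target is the delta-method variance

$$V_0=\nabla\psi(\theta_0)^\top I_0^{-1}\nabla\psi(\theta_0).$$

Norms are Euclidean or operator norms, and $B_r$ is the closed ball of radius $r$ about $\theta_0$. Our hypotheses are those of Theorem 1 of [7].

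**Assumption 1.** We have $\hat\theta_n\to_p\theta_0\in\operatorname{Interior}(\Theta)$ and $I_0\succ0$. On an open neighborhood of $\theta_0$ contained in $\Theta$, the evaluation $\psi$ is continuously differentiable, and $\log f(Z;\cdot)$ is almost surely twice continuously differentiable with $\|\nabla^2\log f(Z;\theta)\|\le F(Z)$, where $\mathbb EF(Z)<\infty$.

The statement in [7] writes $f$ for $\log f$ here, but its proof applies the bound to $\log f$. That is the meaningful reading, since a local bound on $\nabla^2f$ can always be arranged by changing the base measure.

Fix any sufficiently small ball $B=B_R$, not depending on $n$. Appendix A.1 says how small. For $\lambda>0$, a *regularized fit* is any point

$$\theta_\lambda\in B\quad\text{that maximizes } L_n+\lambda\psi \text{ over } B\text{, or is a stationary point of } L_n+\lambda\psi.\tag{1}$$

One exists by compactness. It need not be unique, and our results hold for every choice. The infinitesimal and finite-difference IDM estimators are defined by

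$$\Delta_n(\lambda)=\frac{\psi(\theta_\lambda)-\psi(\hat\theta_n)}{\lambda},\qquad \hat V_n^{\mathrm{IIDM}}=\lim_{\lambda\downarrow0}\Delta_n(\lambda),\qquad \hat V_n^{\mathrm{FDIDM}}=\Delta_n(\lambda_n).$$

In [7] the regularized fit is written as a maximizer over all of $\Theta$, but the proof analyzes the branch of stationary points through $\hat\theta_n$. Some such localization is unavoidable: for unrestricted global maximizers, both theorems are false (Section 5.1). Definition (1) covers that branch, as well as every global maximizer lying in $B$ (Remarks 1 and 2).

## 3 The Secant Identity

Let $\bar g$ and $\bar H$ be the averages of $\nabla\psi$ and $H_n$ over the segment from $\hat\theta_n$ to $\theta_\lambda$. We will see that, with probability tending to 1, this segment has length $O(\lambda/n)$ and

$$\boxed{\,n\Delta_n(\lambda)=\bar g^\top\bar H^{-1}\nabla\psi(\theta_\lambda).\,}\tag{2}$$

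This holds for all $0<\lambda\le\lambda_n$ when $\lambda_n=o(n)$, and there is no remainder term. Each factor is close to its counterpart in $V_0$ as soon as the segment is close to $\theta_0$. This gives the two main results.

**Theorem 1.** *Under Assumption 1, the limit defining $\hat V_n^{\mathrm{IIDM}}$ exists with probability tending to 1, and*

$$n\hat V_n^{\mathrm{IIDM}}\to_pV_0.$$

**Theorem 2.** *Under Assumption 1, for any positive $\lambda_n=o(n)$,*

$$\sup_{0<\lambda\le\lambda_n}|n\Delta_n(\lambda)-V_0|\to_p0.$$

*In particular, $n\hat V_n^{\mathrm{FDIDM}}\to_pV_0$.*

Theorem 2 of [7] additionally assumes three continuous derivatives of the model and of $\psi$, and an integrable bound on the model's third derivative. None of this is needed.

**Remark 1 (The Stationary Branch).** On an event of probability tending to 1, the proof places every regularized fit with $\lambda\le\lambda_n$ in a ball $B_{\rho_n}$ with $\rho_n<R$. A continuous branch of stationary points starting at $\hat\theta_n$ therefore cannot reach the boundary of $B$ while $\lambda\le\lambda_n$. So any such branch satisfies (1) throughout this range.

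**Remark 2 (Maximizing Over All of $\Theta$).** Suppose $\psi$ is bounded above, and let $\Gamma_n=L_n(\hat\theta_n)-\sup_{\Theta\setminus B}L_n$. If

$$\lambda\big(\sup\nolimits_\Theta\psi-\psi(\hat\theta_n)\big)<\Gamma_n,$$

then $\hat\theta_n$ has a larger regularized objective than every point outside $B$, so the maximizers over $\Theta$ and over $B$ coincide. Hence Theorem 1 applies to global maximizers if $\mathbb P(\Gamma_n>0)\to1$. Theorem 2 applies to them if $\mathbb P(\Gamma_n>an)\to1$ for some $a>0$, which is the separation obtained in Wald's consistency proof [13].

Neither condition is needed if $\Theta$ is convex and $L_n+\lambda\psi$ is concave. The maximizers over $B$ are interior by Remark 1, hence global. The set of global maximizers is convex and misses the boundary of $B$, so it lies inside $B$.

### 3.1 Extension to Vector-Valued Evaluations

Let $\psi=(\psi^{(1)},\dots,\psi^{(K)})$, and let $\theta^{(j)}_\lambda$ be a fit regularized by $\psi^{(j)}$. Define $\Delta_n(\lambda)$ and $V_0$ as the $K\times K$ matrices with entries

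$$\Delta_n(\lambda)_{ij}=\frac{\psi^{(i)}(\theta^{(j)}_\lambda)-\psi^{(i)}(\hat\theta_n)}\lambda,\qquad (V_0)_{ij}=\nabla\psi^{(i)}(\theta_0)^\top I_0^{-1}\nabla\psi^{(j)}(\theta_0).$$

The two gradients in (2) need not belong to the same function. We thus recover Theorem 3 of [7], again without third derivatives.

**Theorem 3.** *If Assumption 1 holds for each component of $\psi$, then Theorems 1 and 2 hold entrywise.*

### 3.2 Handling Evaluations With Kinks

The same argument also handles the non-differentiable evaluations of [7]. Let

$$\psi(\theta)=\frac1m\sum_{j=1}^mh(W_j;\theta),$$

where the $W_j$ are iid copies of $W$ and may depend on the training data. Take $\theta_\lambda$ to be a maximizer over $B$. For a constant $M$, let $A_r$ be the set of $w$ for which $h(w;\cdot)$ is twice differentiable on $B_r$ with Hessian norm at most $M$.

**Theorem 4.** *Suppose Assumption 1 holds apart from its condition on $\psi$. Suppose that $m\to\infty$ with $n$, that $h(W;\cdot)$ is almost surely $C$-Lipschitz for some $C>0$, and that $\mathbb P(W\in A_r)\to1$ as $r\downarrow0$. Put $g=\mathbb E\nabla h(W;\theta_0)$. Then, for any positive $\lambda_n=o(n)$,*

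$$n\hat V_n^{\mathrm{FDIDM}}\to_pg^\top I_0^{-1}g.$$

*If also $g\ne0$ and $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow\mathcal N(0,I_0^{-1})$, then*

$$\big(\hat V_n^{\mathrm{FDIDM}}\big)^{-1/2}\big(\psi(\hat\theta_n)-\psi(\theta_0)\big)\rightsquigarrow\mathcal N(0,1).$$

Theorem 4 of [7] takes $\lambda_n$ constant and $m=\Omega(n)$. It leaves the iid sampling and the nondegeneracy $g\neq0$ implicit.

## 4 Alternative Proofs and Related Work

We know of no proof of these consistency theorems other than the one in [7]. The tools used here are classical. Our contribution is to apply them directly to the finite difference, which makes the analysis of the solution path unnecessary.

**Differentiating the Solution Path.** For Theorem 1, [7] combines a lemma of Newey and McFadden [10] with the implicit function theorem, a uniqueness argument for the branch, and the chain rule. For Theorem 2 it adds a second derivative of the path and Taylor's theorem. Carrying out that step in full requires continuing the branch up to $\lambda_n$ and bounding its second derivative along the way. We keep only the convergence of the Hessian, which we prove, and (2) replaces the rest. McInerney and Kallus [9] give a fixed-sample Bayesian analogue of the derivative formula, which they also relate to the implicit function theorem.

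**Mean-Value Expansions.** Expanding a score equation between two points goes back at least to Cramér [3]. The closest use we know is by Giordano et al. [6], who build on Clarke [2] and use a segment-averaged Hessian to compare fits under different data weights. Our bound on $\|\theta_\lambda-\hat\theta_n\|$ is the standard stability estimate for a strongly concave problem under a Lipschitz perturbation [1]. Our treatment of the Hessian is the usual argument behind Lemma 4.3 of [10]. Kuchibhotla [8] obtains related deterministic expansions from Banach's fixed point theorem.

**Linear Response.** Reading a covariance off the response to a tilt underlies linear response variational Bayes [5]. Recent work studies local tilts of population objectives using metric regularity and the inverse function theorem [11]. Equilibrium propagation [12] compares a free optimum with a nudged one in order to estimate gradients; see [14] for its finite-difference error. The variance formula $V_0$ itself is classical [4].

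## 5 Examples

The first example explains why (1) is local. The second shows that Assumption 1 does not provide the unique branch that an implicit function argument needs. In both, $\bar Z$ is the sample mean.

### 5.1 Global Maximizers Can Escape

Let $\Theta=[-1,1]\cup[2,\infty)$ and $\theta_0=0$.

- For $|\theta|\le1$, let $Z\sim\mathcal N(\theta,1)$ and $\psi(\theta)=\theta$.
- For $\theta\ge2$, let $Z$ equal an extra symbol $*$ with probability $e^{-\theta}$ and be $\mathcal N(\sin\theta,1)$ otherwise, and let $\psi(\theta)=2+1/\theta$.

The model is identifiable, $\psi$ is bounded, and $V_0=1$. Almost surely $*$ is never observed. Up to a common constant, $L_n$ on the two pieces is

$$-\tfrac n2(\bar Z-\theta)^2\qquad\text{and}\qquad n\log(1-e^{-\theta})-\tfrac n2(\bar Z-\sin\theta)^2.$$

On the event $|\bar Z|<1$ the unique MLE is $\bar Z$. All hypotheses of Theorems 1 and 2 of [7] hold.

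On this event, fix any $\lambda>0$. The regularized objective is at most $\lambda$ on the first piece. On the second it is continuous, is at most $2\lambda+\lambda/\theta$, and exceeds $2\lambda$ at all large $\theta$ with $\sin\theta=\bar Z$. So global maximizers exist, and all of them lie in $[2,\infty)$. Using them gives $\Delta_n(\lambda)>1/\lambda$, so that $\hat V_n^{\mathrm{IIDM}}=\infty$ and $n\hat V_n^{\mathrm{FDIDM}}>n/\lambda_n\to\infty$.

### 5.2 The Branch Need Not Be Unique

Let $Z\sim\mathcal N(\theta,1)$ with $\theta\in\mathbb R$, and let $\psi'$ be a continuous, nowhere differentiable function with values in $[1,2]$. Assumption 1 holds. A point $\theta$ is stationary for $L_n+\lambda\psi$ exactly when

$$\lambda=\Lambda(\theta):=n(\theta-\bar Z)/\psi'(\theta).$$

If the stationary point near $\bar Z$ were unique for all small $\lambda>0$, the continuous function $\Lambda$ would be injective on some interval $(\bar Z,\bar Z+\epsilon)$. It would then be monotone there, hence differentiable somewhere by Lebesgue's theorem. The same would hold for $\psi'(\theta)=n(\theta-\bar Z)/\Lambda(\theta)$, a contradiction. So uniqueness fails for every sample, yet Theorems 1 and 2 apply.

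## 6 Discussion, Limitations, and Conclusions

The finite-difference IDM can be analyzed without viewing it as an approximate derivative. By (2) it is itself a plug-in delta-method estimator, and the condition $\lambda_n=o(n)$ serves only to keep the two fits close together. As in [7], the dimension is fixed, the information matrix is nonsingular, and optimization is exact. The results are local, and applying them to global maximizers takes a global condition such as those in Remark 2.

## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[2] B. R. Clarke. Uniqueness and Fréchet differentiability of functional solutions to maximum likelihood type equations. *Annals of Statistics*, 11, 1983.

[3] H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

[4] J. L. Doob. The limiting distributions of certain statistics. *Annals of Mathematical Statistics*, 6, 1935.

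[5] R. Giordano, T. Broderick, and M. I. Jordan. Covariances, robustness, and variational Bayes. *JMLR*, 19, 2018. arXiv:1709.02536.

[6] R. Giordano, W. Stephenson, R. Liu, M. I. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019. arXiv:1806.00550.

[7] N. Kallus and J. McInerney. The implicit delta method. *NeurIPS*, 2022. arXiv:2211.06457.

[8] A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

[9] J. McInerney and N. Kallus. Variation due to regularization tractably recovers Bayesian deep learning. *AISTATS*, 2025. arXiv:2403.10671.

[10] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, volume 4, 1994.

[11] Population robustness and uncertainty quantification under local tilts. arXiv:2612.10912, 2026.

[12] B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11, 2017.

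[13] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 1949.

[14] N. Zucchet and J. Sacramento. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. arXiv:2205.03076, 2022.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorems 1 and 2

*The Hessian.* Let

$$\omega_r(z)=\sup_{\theta\in B_r}\|\nabla^2\log f(z;\theta)-\nabla^2\log f(z;\theta_0)\|.$$

For small $r$ we have $\omega_r\le2F$, so $\mathbb E\omega_r(Z)\to0$ as $r\downarrow0$ by continuity and dominated convergence. For each fixed small $r$, the law of large numbers gives

$$\sup_{B_r}\|H_n-I_0\|\le\|H_n(\theta_0)-I_0\|+\frac1n\sum_{i=1}^n\omega_r(Z_i)\to_p\mathbb E\omega_r(Z).\tag{3}$$

Let $2c>0$ be the least eigenvalue of $I_0$. The ball $B=B_R$ in (1) may be any ball inside the neighborhood of Assumption 1 with $\mathbb E\omega_R(Z)<c$. Put

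$$G=\max_B\|\nabla\psi\|,\qquad\rho_n=\|\hat\theta_n-\theta_0\|+\frac{G\lambda_n}{cn}\to_p0.$$

Let $E_n$ be the event that $\rho_n<R$ and that all eigenvalues of $H_n$ are at least $c$ throughout $B$. By (3), $\mathbb P(E_n)\to1$.

*The identity.* On $E_n$, take any $0<\lambda\le\lambda_n$ and any regularized fit $\theta_\lambda$. Put

$$\delta=\theta_\lambda-\hat\theta_n,\qquad\bar H=\int_0^1H_n(\hat\theta_n+t\delta)\,dt,\qquad\bar g=\int_0^1\nabla\psi(\hat\theta_n+t\delta)\,dt.$$

Since $\hat\theta_n$ is interior to $B$, we have $\nabla L_n(\hat\theta_n)=0$. The fundamental theorem of calculus then gives

$$\nabla L_n(\theta_\lambda)=-n\bar H\delta,\qquad\psi(\theta_\lambda)-\psi(\hat\theta_n)=\bar g^\top\delta.\tag{4}$$

In either case of (1), the derivative of $L_n+\lambda\psi$ at $\theta_\lambda$ in the direction $-\delta$ is at most zero. Thus

$$cn\|\delta\|^2\le n\,\delta^\top\bar H\delta\le\lambda\,\nabla\psi(\theta_\lambda)^\top\delta\le\lambda G\|\delta\|.$$

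So $\|\delta\|\le G\lambda/(cn)$, and the segment between the two fits lies in $B_{\rho_n}$. In particular $\theta_\lambda$ is interior to $B$, hence stationary: $n\bar H\delta=\lambda\nabla\psi(\theta_\lambda)$. Solving for $\delta$ and substituting into (4) gives (2):

$$n\Delta_n(\lambda)=\bar g^\top\bar H^{-1}\nabla\psi(\theta_\lambda).$$

*The limits.* For every fixed $r>0$ we have $\mathbb P(\rho_n\le r)\to1$. So (3), with $r$ arbitrarily small, and the continuity of $\nabla\psi$ give

$$\epsilon_n:=\sup_{B_{\rho_n}}\|H_n-I_0\|+\sup_{B_{\rho_n}}\|\nabla\psi-\nabla\psi(\theta_0)\|\to_p0.$$

For every $\lambda\le\lambda_n$ and every choice of fit, $\bar H$ is within $\epsilon_n$ of $I_0$, and both $\bar g$ and $\nabla\psi(\theta_\lambda)$ are within $\epsilon_n$ of $\nabla\psi(\theta_0)$. The map $(a,H,b)\mapsto a^\top H^{-1}b$ is continuous wherever $H$ is invertible, so Theorem 2 follows.

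For Theorem 1, take $\lambda_n=1$ and fix a sample in $E_n$. As $\lambda\downarrow0$ we have $\delta\to0$, so the right side of (2) converges to $\nabla\psi(\hat\theta_n)^\top H_n(\hat\theta_n)^{-1}\nabla\psi(\hat\theta_n)$. Hence $\hat V_n^{\mathrm{IIDM}}$ exists on $E_n$, and

$$|n\hat V_n^{\mathrm{IIDM}}-V_0|\le\sup_{0<\lambda\le1}|n\Delta_n(\lambda)-V_0|\to_p0.\qquad\blacksquare$$

### A.2 Proof of Theorem 3

Run A.1 with regularizer $\psi^{(j)}$, but apply the second equation of (4) to $\psi^{(i)}$. This gives

$$n\Delta_n(\lambda)_{ij}=(\bar g^{(i)})^\top\bar H^{-1}\nabla\psi^{(j)}(\theta_\lambda^{(j)}),$$

where $\bar g^{(i)}$ and $\bar H$ average $\nabla\psi^{(i)}$ and $H_n$ over the segment from $\hat\theta_n$ to $\theta^{(j)}_\lambda$. The limits are taken as before. $\blacksquare$

### A.3 Proof of Theorem 4

Since $\mathbb P(W\in A_r)\to1$, the gradient $\nabla h(W;\theta_0)$ exists almost surely. Its norm is at most $C$, so $g$ is well defined. On $B_r$, the function $h(W_j;\theta)-\nabla h(W_j;\theta_0)^\top\theta$ is $2C$-Lipschitz, and it is $Mr$-Lipschitz if $W_j\in A_r$. So the Lipschitz constant $\eta_n(r)$ of $\psi(\theta)-g^\top\theta$ on $B_r$ satisfies

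$$\eta_n(r)\le\Big\|\frac1m\sum_j\nabla h(W_j;\theta_0)-g\Big\|+Mr+\frac{2C}m\sum_j\mathbf 1\{W_j\notin A_r\}\to_pMr+2C\,\mathbb P(W\notin A_r).$$

The limit vanishes as $r\downarrow0$. Use the notation of A.1 with $G=C$ and $\lambda=\lambda_n$, and work on $E_n\cap\{2\rho_n<R\}$, whose probability tends to 1. Then $\eta_n:=\eta_n(2\rho_n)\to_p0$. The first equation of (4) does not involve $\psi$ and still holds.

As $t\downarrow0$, moving from $\theta_\lambda$ to $\theta_\lambda-t\delta$ raises $L_n$ by $tn\,\delta^\top\bar H\delta+o(t)$ and lowers $\lambda\psi$ by at most $t\lambda C\|\delta\|$. Maximality gives $\|\delta\|\le C\lambda/(cn)$. So the segment lies in $B_{\rho_n}$, and $\bar H\to_pI_0$ as before.

For any unit vector $v$, moving to $\theta_\lambda+tv$ changes the regularized objective by at least

$$t\,v^\top(\lambda g-n\bar H\delta)-t\lambda\eta_n+o(t).$$

With $u=n\delta/\lambda$, maximality therefore gives $\|g-\bar Hu\|\le\eta_n$, so $u\to_pI_0^{-1}g$. Since $|n\Delta_n(\lambda_n)-g^\top u|\le\eta_n\|u\|$, the first claim follows.

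Under the additional hypotheses,

$$\big|\psi(\hat\theta_n)-\psi(\theta_0)-g^\top(\hat\theta_n-\theta_0)\big|\le\eta_n\|\hat\theta_n-\theta_0\|=o_p(n^{-1/2}),$$

and Slutsky's theorem gives the second claim. $\blacksquare$
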